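# Sample Size Thresholds for Sparse Matrix Graphical Models

Claude

*Autonomous unpublished manuscript*

A matrix graphical model saves parameters twice, through a Kronecker product and through sparsity of its two factors. We ask how many centered $p\times q$ observations, $p\ge q\ge 2$, make its likelihood almost surely bounded, and show that the two savings need not compound. For known graphs of degree at most $\Delta$, with $\Delta\ge2$ and $q>2\Delta(\Delta+1)$, the worst-case threshold is exactly $\min\{\lfloor\Delta/2\rfloor+2,\lceil p/q\rceil\}$, although one observation would suffice if either factor were known. For every pair of decomposable graphs, and more generally of sparse Cholesky patterns, we give a combinatorial formula that determines the threshold to within one observation. For the LASSO criterion of Leng and Tang (2012), the threshold is exactly $\lceil p/q\rceil$ at all positive tuning parameters. Below it, the criterion has no global minimizer, however sparse the truth may be.

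KEY WORDS: Decomposable graph; Kronecker product; Matrix-variate normal distribution; Maximum likelihood threshold; Penalized likelihood.

## 1. INTRODUCTION

Matrix-valued data often have many rows and columns but few replicates. Two kinds of structure make covariance estimation feasible in this setting: a Kronecker product that separates rows from columns, and a sparse graph on each side. One might expect their effects on the required sample size to compound. Take, however, 100 row variables whose precision matrix has bandwidth four, as in the simulations of Leng and Tang (2012). The number of observations needed for a bounded likelihood is as follows.

- With one column and the band known, it is five.
- With 20 columns and no sparsity assumed, it is five.
- With 20 columns, the band known, and the column precision matrix known, it is one.
- With 20 columns and both precision matrices known only to have bandwidth four, we show that it is again five.

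Let $X_1,\dots,X_n\in\mathbb R^{p\times q}$ be independent, with $\mathrm{vec}(X_t)\sim N(0,\Gamma^{-1}\otimes\Omega^{-1})$. An unknown mean would replace $n$ by $n-1$ in all our results. Up to constants, the negative log-likelihood is

$$\ell(\Omega,\Gamma)=\frac{T}{npq}-\log D,\qquad T=\sum_{t=1}^n\mathrm{tr}(X_t\Gamma X_t^{\mathrm T}\Omega),\qquad D=|\Omega|^{1/p}|\Gamma|^{1/q}.\tag{1}$$

Leng and Tang (2012) defined their estimator by minimizing

$$g(\Omega,\Gamma)=\ell(\Omega,\Gamma)+\sum_{i\ne k}p_{\lambda_1}(|\omega_{ik}|)+\sum_{j\ne l}p_{\lambda_2}(|\gamma_{jl}|)\tag{2}$$

over positive definite pairs with $\omega_{11}=1$, using the LASSO or SCAD penalty. They interpreted $nq$ as the effective sample size for $\Omega$. Their rates for a local minimizer require $p\log p/(nq)\to0$ and $q\log q/(np)\to0$. Related estimators were studied by Allen and Tibshirani (2010), Yin and Li (2012), and Tsiligkaridis, Hero, and Zhou (2013). Wang and West (2009) worked with decomposable graphs, and Zhan and Katzfuss (2026) with sparse Cholesky factors.

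The minimal sample size has been studied for each kind of structure separately. For vector data, it is the largest clique size of a decomposable graph (Buhl 1993), and the largest in-degree plus one for a directed acyclic graph (Drton et al. 2019). Uhler (2012), Gross and Sullivant (2018), and Bernstein et al. (2024) treated general graphs through algebraic geometry and rigidity theory. For Kronecker products, the work of Dutilleul (1999), Roś et al. (2016), Soloveychik and Trushin (2016), Drton, Kuriki, and Hoff (2021), and Améndola et al. (2021) led to the exact thresholds of Derksen and Makam (2021). These cover two unrestricted factors, or one unrestricted and one diagonal factor. They rely on group symmetries that a general graph lacks, and we know of no published counterpart for a general pair of graphs.

In this article, we treat the two structures together. We find the exact worst-case threshold over graphs of bounded degree when the dimensions are large relative to the degree. We determine the threshold of every decomposable pair to within one, and the exact threshold of (2) with the LASSO penalty. All these results concern global optimization of the joint likelihood. They do not rule out good local minimizers, or estimators that treat the factors separately, such as that of Zhou (2014).

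Section 2 introduces the models and a counting index. Section 3 states the results, Section 4 gives examples showing their sharpness, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHOD

Write $[p]=\{1,\dots,p\}$. An undirected graph $G$ on $[p]$ specifies the positive definite matrices $\Omega$ whose off-diagonal entries vanish outside the edges of $G$. A directed acyclic graph (DAG) $G$, numbered so that parents precede children, specifies the matrices

$$\Omega=\sum_{i=1}^p x_iu_iu_i^{\mathrm T},\qquad x_i>0,\qquad u_i=e_i-\sum_{k\in\mathrm{pa}(i)}\beta_{ik}e_k.\tag{3}$$

This is a sparse modified Cholesky decomposition. A decomposable graph has the same model as the DAG given by a perfect numbering (Lauritzen 1996), so results for DAGs apply to decomposable graphs. A graph $H$ on $[q]$ restricts $\Gamma$ in the same way, and we write $v_j$ for the column analog of $u_i$.

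Define $\tau(G,H)$ as the smallest $n\ge1$ for which $\ell$ is almost surely bounded below on the model given by $G$ and $H$. The law of the data is equivalent to Lebesgue measure, so $\tau$ does not depend on the true parameter. Minimizing (1) over the scale of $\Omega$ shows that $\ell$ is bounded below exactly when $\inf T/D>0$. In particular, boundedness persists when observations are added.

Say that subspaces $V\subseteq\mathbb R^p$ and $W\subseteq\mathbb R^q$ *annihilate the data* if $u^{\mathrm T}X_tv=0$ for all $u\in V$, $v\in W$, and $t\in[n]$. Call their dimensions $a,b$ *supercritical* if

$$a/p+b/q>1.\tag{4}$$

Suppose that such subspaces are the ranges of positive semidefinite matrices $\Omega_*$ and $\Gamma_*$ compatible with the graphs. For an undirected graph, this means that $\Omega_*$ has the required zeros, and we put $\Omega=s\Omega_*+I$. For a DAG, it means that $\Omega_*=\sum_{i\in A}u_iu_i^{\mathrm T}$ for some $A\subseteq[p]$, and we put $\Omega=s\Omega_*+\sum_{i\notin A}e_ie_i^{\mathrm T}$. Define $\Gamma$ likewise. As $s\to\infty$,

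$$T=O(s),\qquad D\asymp s^{a/p+b/q},\tag{5}$$

so $\ell$ is unbounded below.

For unrestricted factors, this obstruction is well known (Soloveychik and Trushin 2016; Améndola et al. 2021). Testing for such subspaces by dimension counts and tangent spaces follows Schofield (1992). The new task is to decide which subspaces the two graphs can supply jointly.

Let $G$ and $H$ be DAGs. For $A\subseteq[p]$, let $r_i(A)$ be the largest number of vertex-disjoint directed paths in $G$ that start outside $A$ and end in $\mathrm{pa}(i)$. A single vertex counts as a path. Define $c_j(B)$ in the same way for $H$ and $B\subseteq[q]$. Put

$$\rho(A,B)=\min_{\substack{\emptyset\ne A'\subseteq A\\ \emptyset\ne B'\subseteq B}}\frac{\sum_{i\in A'}r_i(A)+\sum_{j\in B'}c_j(B)}{|A'|\,|B'|},\qquad \theta=\max_{|A|/p+|B|/q>1}\rho(A,B).\tag{6}$$

The numerator counts the effective parameters in the vectors $u_i$ and $v_j$ of a block. The denominator counts the equations $u_i^{\mathrm T}X_tv_j=0$ that one observation imposes on that block.

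## 3. THRESHOLDS

We begin with undirected graphs, which need not be decomposable.

**Theorem 1.** [Bounded degree] Let $\Delta\ge2$, $p\ge q>2\Delta(\Delta+1)$, and $m=\lfloor\Delta/2\rfloor+2$.

(a) If $G$ and $H$ have maximum degree at most $\Delta$, then
$$\tau(G,H)\le\min\{m,\lceil p/q\rceil\}.$$
If $n\ge m$ or $n>p/q$, a maximum likelihood estimate exists almost surely.

(b) Equality holds for every such $H$ when $G$ is the band graph of width $\lfloor\Delta/2\rfloor$ with the single extra edge $\{1,p\}$.

For vector data, the worst-case threshold at degree $\Delta$ is $\Delta+1$, attained by a clique (see Gross and Sullivant 2018). One matrix would therefore suffice in Theorem 1 if either factor were known. With both unknown and $p/q$ large, the $q$ columns reduce the worst-case threshold by a factor of less than two. The reason is that a sparse row matrix of nearly full rank can fit one entire column exactly.

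The example in (b) is not isolated. Suppose that $n\ge2$, $p>nq$, and $G$ is generically globally rigid in $\mathbb R^{n-1}$. Connelly, Gortler, and Theran (2020) proved that, for $z$ in a nonempty open subset of $\mathbb R^{p\times(n-1)}$, some positive semidefinite matrix of rank $p-n$ supported on $G$ annihilates the columns of $(\mathbf 1,z)$. Rescaling the rows gives an open set of $p\times n$ matrices with the same property. Applying (5) with $\Gamma_*=e_1e_1^{\mathrm T}$ yields $\tau(G,H)>n$ for every $H$. Bernstein et al. (2024) used this rigidity theorem in the vector case.

The next theorem treats individual pairs of graphs, with no restriction on dimensions or sparsity.

**Theorem 2.** [Decomposable and Cholesky models] Let $G$ and $H$ be DAGs, and let $\theta$ be given by (6).

(a) If $n>\theta$, then $\ell$ is bounded below almost surely.

(b) If $n\le\theta-1$, then $\ell$ is unbounded below with positive probability.

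(c) If $n\le\theta/2$, then $\ell$ is unbounded below almost surely.

Consequently,
$$\lfloor\theta\rfloor\le\tau(G,H)\le\lfloor\theta\rfloor+1.$$

Part (b) is the main step. The equations for different pairs $(i,j)$ share the same data, so having enough parameters does not guarantee a solution. We show that this dependence costs at most one observation. The proof divides the equations fractionally between rows and columns, then rounds the division into two nested families.

The proof of (c) uses only the following weaker condition: some supercritical pair $(A,B)$ satisfies, for all nonempty $A'\subseteq A$ and $B'\subseteq B$,

$$\max_{i\in A'}r_i(A)\ge n|B'|\quad\text{or}\quad\max_{j\in B'}c_j(B)\ge n|A'|.\tag{7}$$

The gap of one closes in useful cases. For a DAG $G$, let $\kappa(h)$ be the number of vertices with fewer than $h$ parents.

**Corollary 1.** [One diagonal factor] Let $G$ be a DAG. If $\kappa(nb)<bp/q$ for some $b\in[q]$, then $\ell$ is almost surely unbounded below for every $H$. If there is no such $b$ and $H$ has no edges, then $\ell$ is almost surely bounded below.

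A $w$-tree is a decomposable graph with a perfect numbering in which vertex $i$ has $\min(i-1,w)$ parents. Trees and band graphs are examples.

**Corollary 2.** [Trees and bands] Let $p\ge q$, and let $G$ be a $w$-tree with $1\le w<p$. For every $H$,
$$\min\{w+1,\lceil p/q\rceil\}\le\tau(G,H)\le\min\{w+1,\lceil p/q\rceil+1\}.$$
For $n$ below the lower bound, $\ell$ is almost surely unbounded below. The lower bound is exact if $H$ is a DAG with in-degrees at most $w'$ and $p\ge(w-1)(w'+2)$.

Here $w+1$ is the threshold for a single column, and $\lceil p/q\rceil$ is within one of the threshold without sparsity. The combined model thus obtains essentially the better of the two savings. Taking $p=100$, $q=20$, and $w=w'=4$ gives the example in Section 1.

We finally turn to the penalized criterion, for which the graphs are unknown.

**Theorem 3.** [Penalized likelihood] Let $p,q\ge2$.

(a) Suppose that the penalty functions in (2) are bounded on bounded sets. If $n<\max(p/q,q/p)$, then $g$ is almost surely unbounded below.

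(b) For the LASSO penalty $p_\lambda(x)=\lambda x$ with $\lambda_1,\lambda_2>0$, $g$ is almost surely bounded below whenever $n\ge\max(p/q,q/p)$.

Part (a) covers both penalties of Leng and Tang (2012), at all tuning parameters and for every true model. If their estimator is to be a global minimizer, their growth conditions on $p$ and $q$ can therefore be relaxed at most to $p\le nq$ and $q\le np$. This contrasts with the vector graphical LASSO, which exists almost surely for every sample size. The SCAD penalty is bounded, so its exact threshold is that of the unpenalized model found by Derksen and Makam (2021).

## 4. EXAMPLES

We use two elementary bounds. If the in-degrees of $G$ and $H$ are at most $w$ and $w'$, a supercritical pair of sizes $a,b$ satisfies

$$\rho(A,B)\le\frac{\min(w,p-a)}{b}+\frac{\min(w',q-b)}{a},\qquad \frac{p-a}{b}<\frac pq,\qquad \frac{q-b}{a}<\frac qp.\tag{8}$$

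If $p=nq$, the matrix $\mathbf X=(X_1,\dots,X_n)$ is square and almost surely invertible. The arithmetic–geometric mean inequality then gives

$$T=\mathrm{tr}\{\mathbf X(I_n\otimes\Gamma)\mathbf X^{\mathrm T}\Omega\}\ge p\,|\det\mathbf X|^{2/p}D,\tag{9}$$

so $\ell$ is bounded below for all graphs.

### 4.1 Both Values of the Threshold Occur

When $q=1$, the index $\theta$ is the largest in-degree of $G$, and Corollary 1 gives $\tau=\theta+1$.

Now take complete graphs with $p=8$ and $q=4$. Let $A$ and $B$ consist of the last three vertices on each side. This pair is supercritical, with $r_i(A)=5$ and $c_j(B)=1$, so $\theta\ge\rho(A,B)=2$. By (9), $\tau\le2$. Hence $\tau=\lfloor\theta\rfloor=2$.

### 4.2 The Graph of the Smaller Factor Can Matter

In Corollary 2, changing $H$ moves the threshold by at most one. In general the change can be arbitrarily large. Take $w\ge1$, $k=w(w+1)$, $q>wk$, and $p=(w+1)q$. Let $G$ be a band of width $w$ on the first $p-k$ vertices, together with $k$ isolated vertices.

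If $H$ has no edges, then $\tau=1$ by Corollary 1. Indeed, $\kappa(b)\ge k\ge bp/q$ for $b\le w$, and $\kappa(b)=p$ for $b>w$.

If $H$ is complete, take $A=\{w+1,\dots,p\}$ and $B=\{q\}$. This pair is supercritical. Band vertices in $A$ have $r_i(A)=w$, and $c_q(B)=q-1\ge wk$. Thus (7) holds with $n=w$. Since (8) gives $\theta<w+1$, we obtain $\tau=w+1$.

### 4.3 Positive Probability and Probability One

Let $p=28$ and $q=4$. In $G$, vertices $1,\dots,6$ have no parents, vertex 7 has parents $1,2,3$, and each later vertex has parents $1,\dots,6$. In $H$, vertex 4 has parents $1,2,3$, and there are no other edges.

Suppose that a supercritical pair has $\rho(A,B)\ge4$. Then $4ab\le6a+3$, which together with (4) forces $b=1$ and $a\ge22$. Taking single vertices for $A'$ now forces $A=\{7,\dots,28\}$ and $B=\{4\}$. This pair has $\rho=6$, so $\theta=6$.

Let $n=4$. By the proof of Theorem 2(a), outside a null set, unboundedness requires the data to be a limit of datasets annihilated by this pair. There must then be unit vectors $u$, supported on $\{1,2,3,7\}$, and $v\in\mathbb R^4$ with $u^{\mathrm T}X_tv=0$ for all four $t$. No such vectors exist when these four bilinear forms are the coordinates of quaternion multiplication. By compactness, none exist for nearby data either.

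Hence $\ell$ is bounded below with positive probability at $n=4$. Part (b) of Theorem 2 cannot be strengthened to probability one, and $\theta/2$ in part (c) cannot be replaced by $\theta/2+1$.

## 5. CONCLUSION

The effective sample size $nq$ describes estimation of the row precision matrix when the column matrix is known. It does not describe when the joint likelihood is bounded. Off-diagonal penalties cannot lower the threshold below the aspect ratio $p/q$. For a band of width $w$, even knowledge of the true graph does so only when $p/q>w+1$.

Several questions remain. Theorem 2 leaves two candidate values, and we have not studied the complexity of computing $\theta$. For nondecomposable graphs we determine the worst case at a given degree, but not the threshold of each pair. We also do not address uniqueness of the maximizer or arrays with three or more indices.

## APPENDIX

We identify subspaces with their orthogonal projectors and use three standard facts about semialgebraic sets (Bochnak, Coste, and Roy 1998, chap. 2). Semialgebraic images are semialgebraic and have no greater dimension. Taking the closure preserves dimension. A semialgebraic subset of $\mathbb R^N$ is null if and only if it has empty interior, or equivalently dimension less than $N$.

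Consider a sequence of pairs $(\Omega,\Gamma)$ in a model, with eigenvalues $\xi_1\ge\dots\ge\xi_p$ and $\zeta_1\ge\dots\ge\zeta_q$. Pass to a subsequence along which orthonormal eigenbases converge and all ratios of consecutive eigenvalues converge in $[1,\infty]$. Call $a$ a *break* if $a=p$ or $\xi_a/\xi_{a+1}\to\infty$. At a break, the span of the first $a$ eigenvectors converges to a subspace $V_a$, which we call a *limit subspace*. Define $W_b$ likewise.

**Lemma A.1.** (a) If $T/D\to0$, then along a subsequence there are supercritical breaks $a,b$ and a constant $\epsilon>0$ such that $\xi_a\zeta_b\ge\epsilon D$ and $(V_a,W_b)$ annihilates the data.

(b) Let the graphs be undirected. If no pair of limit subspaces with $a/p+b/q\ge1$ annihilates the data, then $\ell$ attains its infimum.

*Proof.* Expanding $T$ in the eigenbases gives, at any breaks,

$$T\ge\xi_a\zeta_b\Big\{\sum_t\|P_{V_a}X_tP_{W_b}\|_{\mathrm F}^2+o(1)\Big\}.\tag{A.1}$$

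We also have

$$\log D=\int_0^1\log\big(\xi_{\lceil px\rceil}\,\zeta_{\lceil q(1-x)\rceil}\big)\,dx.\tag{A.2}$$

For irrational $x$, the two indices in (A.2) are supercritical. Along a subsequence, some fixed supercritical pair $(i,j)$ therefore has $\xi_i\zeta_j\ge D$. Moving $i$ and $j$ to the first breaks $a\ge i$ and $b\ge j$ changes this product by a bounded factor. Part (a) now follows from (A.1).

For (b), take a minimizing sequence for $T/D$ with $|\Omega|=|\Gamma|=1$. By (A.1) and the same move to breaks, $\xi_i\zeta_j=O(1)$ whenever $i/p+j/q\ge1$. The integral (A.2) is zero, so every product occurring in it on an interval is also bounded away from zero.

Fix $i<p$ and put $j=\lceil q(1-i/p)\rceil$. The product $\xi_{i+1}\zeta_j$ occurs for $x$ just above $i/p$, while $\xi_i\zeta_j=O(1)$. Hence $\xi_i/\xi_{i+1}$ is bounded. The same holds for $\Gamma$. A subsequence thus converges to a positive definite pair in the model that minimizes $T/D$, and a rescaling of it minimizes $\ell$. ∎

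For $A\subseteq[p]$, let $\mathcal V_A$ be the set of subspaces $\mathrm{span}(\Omega e_i:i\in A)$ as $\Omega$ ranges over an undirected model. For a DAG, let it be the set of subspaces $\mathrm{span}(u_i:i\in A)$. Define $\mathcal W_B$ likewise.

**Lemma A.2.** Every limit subspace $V_a$ lies in the closure of some $\mathcal V_A$ with $|A|=a$. In the undirected case, $A$ can be chosen so that $\mathrm{span}(\Omega e_i:i\in A)\to V_a$ and $\omega_{ii}/\xi_a$ is bounded away from zero for $i\in A$.

*Proof.* Let $M=\Omega$ in the undirected case. For a DAG, let $M$ have columns $x_i^{1/2}u_i$. Write a singular value decomposition $M=USO^{\mathrm T}$, where $U$ is the eigenbasis of $\Omega$. In the undirected case $O=U$, and otherwise we may assume that $O$ converges.

Split the decomposition after the first $a$ singular values. Choose $A$ so that the rows of $\lim O_1$ indexed by $A$ form an invertible matrix. Since $a$ is a break,

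$$M_{\cdot A}(O_{1,A}^{\mathrm T})^{-1}S_1^{-1}=U_1+U_2S_2O_{2,A}^{\mathrm T}(O_{1,A}^{\mathrm T})^{-1}S_1^{-1}=U_1+o(1).$$

The column span of $M_{\cdot A}$ therefore tends to $V_a$. The last claim follows from $\omega_{ii}\ge\xi_a\|U_1^{\mathrm T}e_i\|^2$. ∎

**Proof of Theorem 1.** (a) For $|A|=a$,

$$\dim\mathcal V_A\le\min\{a(p-a),\ a\Delta,\ a+p\Delta/2\}.$$

The first bound is the dimension of the Grassmannian. The second follows by dividing each column $\Omega e_i$ by $\omega_{ii}$. The third counts $a$ diagonal entries and all edges. The same bounds apply to $\mathcal W_B$.

A fixed pair of subspaces annihilates a linear space of datasets of codimension $nab$. If $\dim\mathcal V_A+\dim\mathcal W_B<nab$, the datasets annihilated by pairs in the closures therefore form a null set. By Lemma A.2, almost surely every annihilating pair of limit subspaces satisfies

$$nab\le\min\{a(p-a),\,a\Delta,\,a+p\Delta/2\}+\min\{b(q-b),\,b\Delta\}.\tag{A.3}$$

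Suppose that $a/p+b/q\ge1$. Then $q-b\le aq/p\le a$.

First let $n\ge m$, so that $2(n-1)\ge\Delta+1$. If $b\ge2$, then (A.3) gives $(n-1)b\le\Delta$, a contradiction. If $b=1$, then $a\ge p(1-1/q)$, and (A.3) gives $(n-1)a\le p\Delta/2+\Delta$. Together these imply $(p/q)(q-\Delta-1)\le2\Delta$. Thus $q\le3\Delta+1$, again a contradiction.

Next let $n\ge p/q$, and suppose that this inequality or $a/p+b/q\ge1$ is strict. Then $p-a\le nb-1$ and $q-b\le na-1$. From (A.3),

$$nab\le a(nb-1)+b\Delta,$$

so $a\le b\Delta$. Similarly $b\le a\Delta$. Also $ab\le\Delta(a+b)$, so $\min(a,b)\le2\Delta$. It follows that $a+b\le2\Delta(\Delta+1)<q\le p$, contradicting $a/p+b/q\ge1$. Both assertions now follow from Lemma A.1.

(b) Put $k=\lfloor\Delta/2\rfloor$. The stated graph has degree at most $2k$. We must prove unboundedness with positive probability when $n\le k+1$ and $n<p/q$.

Let $y_i\in\mathbb R^n$ collect the $(i,1)$ entries of $X_1,\dots,X_n$, and let $Y$ have rows $y_i^{\mathrm T}$. The dimensions $(p-n,1)$ are supercritical. By (5) with $\Gamma_*=e_1e_1^{\mathrm T}$, it suffices to find a positive semidefinite $\Omega_*$ of rank $p-n$, supported on $G$, with $\Omega_*Y=0$.

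If $n\le k$, each $y_i$ with $i>n$ is almost surely a linear combination of its $n$ predecessors. Write this relation as $u_i^{\mathrm T}Y=0$, where the $i$th entry of $u_i$ is one. Then $\Omega_*=\sum_{i>n}u_iu_i^{\mathrm T}$ works.

If $n=k+1$, put $N_i=\{1\}\cup\{i-k,\dots,i-1\}$ for $i\ge k+2$. Consider the event that, for every such $i$, the vectors $y_s$, $s\in N_i$, form a basis and

$$y_i=\sum_{s\in N_i}\beta_{is}y_s\qquad\text{with all }\beta_{is}>0.$$

This event is open. It is nonempty because the $y_i$ can be chosen recursively: replacing $y_{i-k}$ by $y_i$ preserves a basis.

On this event, let $u_i=e_i-\sum_{s\in N_i}\beta_{is}e_s$ and $\Omega_*=\sum_{i\ge k+2}x_iu_iu_i^{\mathrm T}$. Up to symmetry, the only entries that might violate $G$ are

$$(\Omega_*)_{1s}=-x_s\beta_{s1}+\sum_{i=s+1}^{\min(s+k,p)}x_i\beta_{i1}\beta_{is},\qquad k+2\le s<p.$$

Set $x_p=1$, and choose $x_{p-1},\dots,x_{k+2}$ successively to make these entries zero. All the weights are positive. Thus $\Omega_*$ is positive semidefinite of rank $p-n$, as required. ∎

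**Proof of Theorem 2.** For $A\subseteq[p]$ and $B\subseteq[q]$, let $\mathcal D(A,B)$ be the set of datasets annihilated by some $V\in\mathcal V_A$ and $W\in\mathcal W_B$. If the pair is supercritical, (5) shows that $\ell$ is unbounded for every dataset in $\mathcal D(A,B)$.

*Parameterization.* Let $L$ have columns $u_i$ for $i\in A$ and $e_i$ for $i\notin A$. Define $R$ in the same way from the $v_j$ and $B$. Both matrices are unit triangular. Hence $\mathcal D(A,B)$ is the image of the polynomial map

$$\Phi:(L,R,Z_1,\dots,Z_n)\mapsto(L^{-\mathrm T}Z_tR^{-1})_{t\in[n]},$$

where each $Z_t$ vanishes on $A\times B$ and is otherwise arbitrary.

Let $E_i$ be the image of $\mathrm{span}\{e_k:k\in\mathrm{pa}(i)\}$ in $\mathbb R^p/V$. Define $F_j\subseteq\mathbb R^q/W$ likewise. The classes of $e_k$, $k\notin A$, form a basis of $\mathbb R^p/V$. In this basis, the $k$th coordinate of $e_s$ is a sum over directed paths from $k$ to $s$ whose later vertices lie in $A$. Each path contributes the product of its coefficients $\beta$.

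By the lemma of Lindström (1973), a minor of this path matrix is a signed sum over systems of vertex-disjoint paths. Different systems give different monomials. Any path starting outside $A$ can be shortened to start at its last vertex outside $A$. Therefore $\dim E_i\le r_i(A)$, with equality for generic coefficients. The same holds for $F_j$ and $c_j(B)$.

*Derivative.* Define linear maps on the two quotient spaces by

$$P(y)=(y^{\mathrm T}X_tv_j)_{t\in[n],\,j\in B},\qquad Q(z)=(u_i^{\mathrm T}X_tz)_{i\in A,\,t\in[n]}.$$

Their matrices are the blocks of the $Z_t$ on $A^c\times B$ and $A\times B^c$. They can therefore be chosen freely and independently.

Express a variation of the data in the coordinates $L^{\mathrm T}\dot X_tR$. Varying only the $Z_t$ produces all arrays that vanish on $A\times B$. On $A\times B$,

$$u_i^{\mathrm T}\dot X_tv_j=-\dot u_i^{\mathrm T}X_tv_j-u_i^{\mathrm T}X_t\dot v_j.$$

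Consequently, the derivative of $\Phi$ is onto if and only if

$$\sum_{i\in A}e_i\otimes P(E_i)+\sum_{j\in B}Q(F_j)\otimes e_j=\mathbb R^{A\times[n]\times B}.\tag{A.4}$$

*Part (a).* Let $(A,B)$ be supercritical, so that $n>\rho(A,B)$, and let $A',B'$ attain the minimum in (6). The projection of the left side of (A.4) onto the coordinates $A'\times[n]\times B'$ has dimension at most

$$\sum_{i\in A'}r_i(A)+\sum_{j\in B'}c_j(B)<n|A'||B'|.$$

Thus (A.4) never holds. By Sard's theorem, $\mathcal D(A,B)$ is null. It is semialgebraic, so its closure is null too.

If $\ell$ is unbounded, Lemmas A.1 and A.2 give a supercritical pair $(A,B)$ and sequences $V^{(h)}\in\mathcal V_A$, $W^{(h)}\in\mathcal W_B$ whose limits annihilate the data. The datasets $(X_t-P_{V^{(h)}}X_tP_{W^{(h)}})_t$ belong to $\mathcal D(A,B)$ and converge to the observed data. Unboundedness is therefore confined to finitely many null sets.

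*Part (b).* Choose a supercritical pair with $\rho(A,B)\ge n+1$. Fix generic coefficients, so that $\dim E_i=r_i:=r_i(A)$ and $\dim F_j=c_j:=c_j(B)$. We construct $P$ and $Q$ satisfying (A.4).

Give each cell $(i,j)\in A\times B$ a supply of $n+1$ units. Each unit must go to row $i$, of capacity $r_i$, or to column $j$, of capacity $c_j$. The inequality $\rho(A,B)\ge n+1$ is Hall's condition for this assignment. Hence the polytope

$$0\le f_{ij}\le n+1,\qquad\sum_{j\in B}f_{ij}\le r_i,\qquad\sum_{i\in A}(n+1-f_{ij})\le c_j$$

is nonempty. Let $f$ minimize $\frac12\sum f_{ij}^2$ on it, and let $\alpha_i$ and $\alpha'_j$ be Lagrange multipliers for the row and column constraints. Then $f_{ij}$ is the projection of $\alpha'_j-\alpha_i$ onto $[0,n+1]$.

Define

$$S_i=\{(t,j)\in[n]\times B:t\le f_{ij}\},\qquad S'_j=\{(i,t)\in A\times[n]:t>f_{ij}\}.$$

At most $f_{ij}$ integers in $[n]$ are at most $f_{ij}$, and at most $n+1-f_{ij}$ exceed it. Hence $|S_i|\le r_i$ and $|S'_j|\le c_j$. The form of $f$ shows that the sets $S_i$ are nested, and so are the sets $S'_j$. Every triple $(i,t,j)$ has $(t,j)\in S_i$ or $(i,t)\in S'_j$.

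Enumerate $[n]\times B$ as $1,\dots,n|B|$ so that each $S_i$ is an initial segment. Choose generic linear functionals $\phi_1,\dots,\phi_{n|B|}$ on $\mathbb R^p/V$. For every $i$, the first $|S_i|$ of them are linearly independent on $E_i$. Put

$$P_\varepsilon(y)=(\varepsilon^s\phi_s(y))_s.$$

For $s\in S_i$, there is $y\in E_i$ with $\phi_s(y)=1$ and $\phi_{s'}(y)=0$ for $s'<s$. Then $\varepsilon^{-s}P_\varepsilon(y)\to e_s$ as $\varepsilon\to0$. Construct $Q_\varepsilon$ in the same way from the sets $S'_j$.

The left side of (A.4) now contains vectors converging to every standard basis vector. So (A.4) holds for small $\varepsilon>0$. The image of $\Phi$ then contains an open set, which has positive probability.

*Part (c).* If (7) fails for some $A',B'$, the corresponding ratio in (6) is less than $2n$. Thus $n\le\theta/2$ supplies a supercritical pair satisfying (7).

We show by induction on $|A'|+|B'|$ that $\mathcal D(A',B')$ is dense for all $A'\subseteq A$ and $B'\subseteq B$. If either set is empty, it is the whole data space. Otherwise, by (7) and symmetry, we may take $i\in A'$ with $r_i(A)\ge n|B'|$. Put $A''=A'\setminus\{i\}$.

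Use the parameterization of $\mathcal D(A'',B')$. For generic parameters,

$$\dim E_i=r_i(A'')\ge r_i(A)\ge n|B'|,$$

and $P$ maps $E_i$ onto $\mathbb R^{[n]\times B'}$. We can then choose the coefficients of $u_i$ so that $P(u_i)=0$, which puts the dataset in $\mathcal D(A',B')$. By continuity of $\Phi$, the closure of $\mathcal D(A',B')$ contains the dense set $\mathcal D(A'',B')$. This completes the induction.

The complement of $\mathcal D(A,B)$ is semialgebraic with empty interior, and is therefore null. ∎

**Proof of Corollary 1.** Suppose that $\kappa(nb)<bp/q$. Let $A$ contain the vertices with at least $nb$ parents, and take $B=[b]$ with $v_j=e_j$. The pair is supercritical. For each $i\in A$, the $nb$ linear equations $u_i^{\mathrm T}X_te_j=0$ are almost surely solvable, so (5) applies.

Conversely, if $H$ has no edges, every $c_j(B)$ is zero. A supercritical pair with $\rho(A,B)\ge n$ and $|B|=b$ must then have $r_i(A)\ge nb$ for all $i\in A$. This gives $\kappa(nb)\le p-|A|<bp/q$. If there is no such $b$, then $n>\theta$, and Theorem 2(a) applies. ∎

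**Proof of Corollary 2.** For $n\le w$ we have $\kappa(n)=n$. Corollary 1 with $b=1$ gives the lower bound and almost sure unboundedness below it. For the upper bound, it suffices to take $H$ complete. Then (8) gives $\theta<\min(w,p/q)+1$, and Theorem 2(a) applies.

For exactness, we prove boundedness at $n=\lceil p/q\rceil$. If $n=1$, use (9). Otherwise suppose that a supercritical pair has $\rho(A,B)\ge n$. By (8),

$$nab\le a\min(w,p-a)+b\min(w',q-b).$$

Since $q-b<a$, we get $(n-1)b\le w-1$. Since $p-a\le nb-1$, we get $a\le bw'$. Therefore

$$p<a+nb\le bw'+2(n-1)b\le(w-1)(w'+2),$$

contrary to assumption. Hence $n>\theta$. ∎

**Proof of Theorem 3.** (a) If $p>nq$, there is almost surely a vector $u$ with first entry one and $u^{\mathrm T}X_t=0$ for all $t$. Take

$$\Omega=(I+suu^{\mathrm T})/(1+s),\qquad\Gamma=(1+s)I.$$

Then $T$ is constant and $D=(1+s\|u\|^2)^{1/p}\to\infty$ as $s\to\infty$.

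If $q>np$, let $\Pi$ project onto the orthogonal complement of rows $2,\dots,p$ of all the $X_t$. Take

$$\Omega=\mathrm{diag}(1,s,\dots,s),\qquad\Gamma=\Pi+I/s.$$

Then $T$ is bounded and $D\ge s^{(p-1)(1/p-n/q)}\to\infty$.

In both cases $\omega_{11}=1$ and all off-diagonal entries stay bounded, so $g\to-\infty$.

(b) Suppose that $g\to-\infty$ along a sequence. Then $D\to\infty$, while $T$ and all off-diagonal entries are $O(\log D)$. In particular $T/D\to0$. Lemma A.1(a), applied to complete graphs, gives an annihilating supercritical pair $(V_a,W_b)$ with $\xi_a\zeta_b\ge\epsilon D$.

Along a subsequence, one of $\xi_a$ and $\zeta_b$ is at least $(\epsilon D)^{1/2}$. Suppose it is $\xi_a$, and take $A$ from Lemma A.2. For $i\in A$, the entry $\omega_{ii}$ is at least a constant multiple of $D^{1/2}$, so $\Omega e_i/\omega_{ii}\to e_i$. Hence $V_a$ is the coordinate subspace indexed by $A$.

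The $na$ data rows indexed by $A$ are thus orthogonal to $W_b$. Almost surely they have rank $\min(na,q)$, simultaneously for all $A$. Since $b\ge1$, this gives $na\le q-b<aq/p$, so $n<q/p$. If instead $\zeta_b\ge(\epsilon D)^{1/2}$, the same argument gives $n<p/q$. Both contradict the assumption on $n$. ∎

## REFERENCES

Allen, G. I., and Tibshirani, R. (2010), "Transposable Regularized Covariance Models With an Application to Missing Data Imputation," *The Annals of Applied Statistics*, 4, 764–790.

Améndola, C., Kohn, K., Reichenbach, P., and Seigal, A. (2021), "Invariant Theory and Scaling Algorithms for Maximum Likelihood Estimation," *SIAM Journal on Applied Algebra and Geometry*, 5, 304–337.

Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M., and Theran, L. (2024), "Maximum Likelihood Thresholds via Graph Rigidity," *The Annals of Applied Probability*, 34; arXiv:2108.02185.

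Bochnak, J., Coste, M., and Roy, M.-F. (1998), *Real Algebraic Geometry*, Berlin: Springer.

Buhl, S. L. (1993), "On the Existence of Maximum Likelihood Estimators for Graphical Gaussian Models," *Scandinavian Journal of Statistics*, 20, 263–270.

Connelly, R., Gortler, S. J., and Theran, L. (2020), "Generically Globally Rigid Graphs Have Generic Universally Rigid Frameworks," *Combinatorica*, 40, 1–37.

Derksen, H., and Makam, V. (2021), "Maximum Likelihood Estimation for Matrix Normal Models via Quiver Representations," *SIAM Journal on Applied Algebra and Geometry*, 5, 338–365.

Drton, M., Fox, C., Käufl, A., and Pouliot, G. (2019), "The Maximum Likelihood Threshold of a Path Diagram," *The Annals of Statistics*, 47, 1536–1553.

Drton, M., Kuriki, S., and Hoff, P. (2021), "Existence and Uniqueness of the Kronecker Covariance MLE," *The Annals of Statistics*, 49, 2721–2754.

Dutilleul, P. (1999), "The MLE Algorithm for the Matrix Normal Distribution," *Journal of Statistical Computation and Simulation*, 64, 105–123.

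Gross, E., and Sullivant, S. (2018), "The Maximum Likelihood Threshold of a Graph," *Bernoulli*, 24, 386–407.

Lauritzen, S. L. (1996), *Graphical Models*, Oxford: Clarendon Press.

Leng, C., and Tang, C. Y. (2012), "Sparse Matrix Graphical Models," *Journal of the American Statistical Association*, 107, 1187–1200.

Lindström, B. (1973), "On the Vector Representations of Induced Matroids," *Bulletin of the London Mathematical Society*, 5, 85–90.

Roś, B., Bijma, F., de Munck, J. C., and de Gunst, M. C. M. (2016), "Existence and Uniqueness of the Maximum Likelihood Estimator for Models With a Kronecker Product Covariance Structure," *Journal of Multivariate Analysis*, 143, 345–361.

Schofield, A. (1992), "General Representations of Quivers," *Proceedings of the London Mathematical Society*, 65, 46–64.

Soloveychik, I., and Trushin, D. (2016), "Gaussian and Robust Kronecker Product Covariance Estimation: Existence and Uniqueness," *Journal of Multivariate Analysis*, 149, 92–113.

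Tsiligkaridis, T., Hero, A. O., and Zhou, S. (2013), "On Convergence of Kronecker Graphical Lasso Algorithms," *IEEE Transactions on Signal Processing*, 61, 1743–1755.

Uhler, C. (2012), "Geometry of Maximum Likelihood Estimation in Gaussian Graphical Models," *The Annals of Statistics*, 40, 238–261.

Wang, H., and West, M. (2009), "Bayesian Analysis of Matrix Normal Graphical Models," *Biometrika*, 96, 821–834.

Yin, J., and Li, H. (2012), "Model Selection and Estimation in the Matrix Normal Graphical Model," *Journal of Multivariate Analysis*, 107, 119–140.

Zhan, W., and Katzfuss, M. (2026), "Tensor Covariance Estimation via Kronecker-Structured Sparse Inverse Cholesky," arXiv:2608.14887.

Zhou, S. (2014), "Gemini: Graph Estimation With Matrix Variate Normal Instances," *The Annals of Statistics*, 42, 532–562.
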